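\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\absconv}{\operatorname{absconv}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Disjoint Cubes and the Failure of Convex-Hull Bounds\\
for Weibull Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

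\begin{document}
\maketitle

\begin{abstract}
Let $0<r<1$, and let $X_t=\sum_i t_iX_i$, where the $X_i$ are independent,
symmetric, and satisfy $\Prob(|X_i|>s)=e^{-s^r}$. Hu and Wang showed that, for
every $C$, there is a finite set $T$ such that $T-T$ lies in the absolutely
convex hull of no sequence $(y_k)$ with
\[
\norm{X_{y_k}}_{L_{\log(k+2)}}\le C\,\E\sup_{t\in T}X_t\qquad(k\ge1).
\]
Their proof uses a random set and Vapnik--Chervonenkis theory. We give a short
proof with an explicit set, a union of discrete cubes on disjoint blocks of
coordinates. One exponential moment bounds the expected supremum, and the
inequalities of Chebyshev and Hoeffding exclude every covering sequence.
\end{abstract}

\section{Introduction and main results}

A random vector $X=(X_1,\dots,X_N)$ with independent symmetric coordinates
generates the canonical process $X_t=\ip{t}{X}$, $t\in\R^N$. The quantity of
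interest is
\[
b_X(T):=\E\sup_{t\in T}X_t,\qquad T\subset\R^N\text{ finite}.
\]
We write $\norm{\cdot}_{L_p}$ for the $L_p$-norm of a random variable, and
$\norm{\cdot}_2$, $\norm{\cdot}_\infty$ for the usual norms on $\R^N$. The
absolutely convex hull of $S$ is $\absconv S=\operatorname{conv}(S\cup(-S))$.
Logarithms are natural, and $C_r$ stands for a constant that depends on $r$
alone.

For Gaussian coordinates, $b_X(T)$ is described up to a universal factor by
the majorizing measure theorem; see \cite{Talagrand}. One consequence is a
\emph{convex-hull bound}: for a constant $C$ that depends on neither $N$ nor
$T$, there are vectors $y_k\in\R^N$ with
\begin{equation}\label{eq:hull}
T-T\subset\absconv\{y_k:k\ge1\},\qquad
\norm{X_{y_k}}_{L_{\log(k+2)}}\le C\,b_X(T)\quad(k\ge1).
\end{equation}
Lata{\l}a and Tkocz \cite{LT} obtained such a bound under regularity
assumptions on the growth of moments. Hu, Wang and Wu
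\cite[Corollary~1.3]{HWW} proved it for all coordinates with log-concave
tails. The following family leaves that class when $r<1$.

\begin{definition}
A symmetric random variable $\xi$ has the \emph{Weibull$(r)$} law if
$\Prob(|\xi|>s)=e^{-s^r}$ for $s\ge0$, that is, if $|\xi|^r$ is a standard
exponential variable. In the rest of the paper $0<r<1$ is fixed, and the $X_i$
are independent with this law.
\end{definition}

Bogucki \cite{Bogucki} estimated $b_X(T)$ for Weibull processes by means of
rearrangements, and Lata{\l}a \cite{Latala2023} asked whether the convex-hull
method applies to them. Hu and Wang showed that it does not. Our purpose is to
give a simpler proof of their result \cite[Theorem~1.3]{HW}.

\begin{theorem}[Hu and Wang]\label{thm:main}
Let $0<r<1$. For every $C<\infty$ there are a dimension $N$ and a finite set
$T\subset\R^N$ for which no sequence $(y_k)_{k\ge1}$ in $\R^N$ satisfies
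\eqref{eq:hull}.
\end{theorem}

\begin{remark}
The vectors $y_k$ are arbitrary. The version of the theorem with the ordinary
convex hull follows, because $\operatorname{conv}S\subset\absconv S$.
\end{remark}

We deduce Theorem~\ref{thm:main} from two estimates for a concrete set.

\begin{notation}\label{not:T}
For an integer $n\ge3$, put
\[
Q:=n^r\log n>1,\qquad m:=\lceil e^{2Q}\rceil,\qquad N:=mn.
\]
Split $\{1,\dots,N\}$ into blocks $I_1,\dots,I_m$ of size $n$. Let
$T_n\subset\R^N$ consist of $0$ and all vectors whose entries are $\pm1$ on
one block and $0$ elsewhere.
\end{notation}

\begin{theorem}\label{thm:explicit}
Let $0<r<1$. For all $n\ge n_0(r)$,
\begin{equation}\label{eq:upper}
b_X(T_n)\le C_r\,Q^{1/r},
\end{equation}
whereas every sequence $(y_k)_{k\ge1}$ in $\R^N$ with
$T_n\subset\absconv\{y_k:k\ge1\}$ satisfies
\begin{equation}\label{eq:lower}
\sup_{k\ge1}\norm{X_{y_k}}_{L_{\log(k+2)}}>\frac1{4e}\sqrt{\frac nQ}\;Q^{1/r}.
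\end{equation}
\end{theorem}

Since $r<1$, the ratio $n/Q=n^{1-r}/\log n$ tends to infinity. The idea behind
the example is as follows. Suppose that the moments in \eqref{eq:hull} are
$O(Q^{1/r})$. The first $e^Q$ vectors have Euclidean norm $O(Q^{1/r})$ and
must be shared among $e^{2Q}$ blocks, so they are negligible on a typical
block. The later vectors have entries of size $O(\sqrt{Q/\log k})$. As $n$ is
much larger than $Q$, they are too few and too small to reach a typical vertex
of an $n$-dimensional cube.

The proof in \cite{HW} takes for $T$ a random subset of one cube, and it uses
the moment estimates of \cite{HMO}. Since the $y_k$ may depend on the random
set, it then needs a Vapnik--Chervonenkis argument to treat all sequences at
once. Our set is fixed in advance, so that step disappears, and two elementary
inequalities replace \cite{HMO}. We keep from \cite{HW} the idea of testing a
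sign vector against itself, the use of $\norm{y_k}_\infty$ for large $k$, and
the union bound over $k$. Forming an $\ell_\infty$-sum of independent copies is
a familiar device, which appears for instance in \cite{Latala2009}. What is
new here is the set $T_n$, together with the use of its many blocks to dispose
of the initial vectors.

Section~\ref{sec:prelim} contains two short lemmas. Section~\ref{sec:upper}
proves \eqref{eq:upper}, and Section~\ref{sec:lower} proves \eqref{eq:lower}
and Theorem~\ref{thm:main}. Section~\ref{sec:cube} is a complement that the
main proof does not use. It gives a short proof of the quantitative statement
\cite[Theorem~1.6]{HW}, whose sets lie in a much lower dimension than $T_n$.

\section{Coefficient estimates and a separation criterion}\label{sec:prelim}

Let $\eps=(\eps_i)$ be a vector of independent symmetric signs. We use the
classical inequalities of Khintchine and Hoeffding in the form
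\begin{equation}\label{eq:classical}
\E|\ip{\eps}{u}|\ge\frac{\norm{u}_2}{\sqrt3},\qquad
\Prob\bigl(|\ip{\eps}{u}|>s\bigr)\le2\exp\Bigl(-\frac{s^2}{2\norm{u}_2^2}\Bigr)
\qquad(u\ne0,\ s>0).
\end{equation}
The first follows from $\E\ip{\eps}{u}^4\le3\norm{u}_2^4$ and H\"older's
inequality. For the second, see \cite[Chapter~2]{BLM}.

\begin{lemma}\label{lem:coeff}
For every $u\in\R^N$ and $p\ge1$,
\[
\norm{u}_2\le\sqrt3\,\norm{X_u}_{L_p},\qquad
\norm{u}_\infty\le e\,p^{-1/r}\norm{X_u}_{L_p}.
\]
\end{lemma}

\begin{proof}
Write $X_i=\eps_i|X_i|$ with the signs independent of the moduli. Since
$\E|X_i|=\Gamma(1+1/r)\ge1$, Jensen's inequality in the moduli gives
\[
\norm{X_u}_{L_p}\ge\E|X_u|\ge\E|\ip{\eps}{u}|\ge\norm{u}_2/\sqrt3 .
\]
For each $i$, Jensen's inequality in the other coordinates gives
$\norm{X_u}_{L_p}\ge|u_i|\,\norm{X_i}_{L_p}$. Finally,
$\norm{X_i}_{L_p}\ge p^{1/r}\,\Prob(|X_i|>p^{1/r})^{1/p}=p^{1/r}/e$.
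\end{proof}

\begin{lemma}\label{lem:sep}
Let $Y$ be a random point of a finite set $T\subset\R^N$, with
$\norm{Y}_2^2=n>0$. If
\[
\sum_{k\ge1}\Prob\bigl(|\ip{Y}{y_k}|>n/2\bigr)<1,
\]
then $T\not\subset\absconv\{y_k:k\ge1\}$.
\end{lemma}

\begin{proof}
Some value $t$ of $Y$ satisfies $|\ip{t}{y_k}|\le n/2$ for all $k$. The
symmetric convex set $\{x:|\ip{t}{x}|\le n/2\}$ then contains every $y_k$. It
does not contain $t$, because $\ip{t}{t}=n$.
\end{proof}

\section{Expected suprema over disjoint cubes}\label{sec:upper}

Choosing the best signs on each block shows that
\[
\sup_{t\in T_n}X_t=\max_{j\le m}S_j,\qquad S_j:=\sum_{i\in I_j}|X_i|.
\]
We control this maximum through an exponential moment of $S_j^r$.

\begin{proposition}\label{prop:upper}
For every $n\ge3$, we have $b_X(T_n)\le C_rQ^{1/r}$.
\end{proposition}

\begin{proof}
The terms of $S_j$ with $|X_i|^r\le2\log n$ add up to at most
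$n(2\log n)^{1/r}=(2Q)^{1/r}$. Since $x\mapsto x^r$ is subadditive,
\[
S_j^r\le2Q+\sum_{i\in I_j}\eta_i,\qquad
\eta_i:=|X_i|^r\,\mathbf 1_{\{|X_i|^r>2\log n\}}.
\]
The variable $|X_i|^r$ is standard exponential, so
\[
\E e^{\eta_i/2}\le1+\int_{2\log n}^\infty e^{-x/2}\,dx=1+\frac2n .
\]
By independence, $\E\exp(S_j^r/2)\le e^{Q+2}$. As $m\le e^{2Q+1}$ and $Q>1$,
Markov's inequality yields
\[
\Prob\Bigl(\max_{j\le m}S_j>s\Bigr)\le e^{6Q-s^r/2}\le e^{-s^r/4}
\qquad\text{whenever }s^r\ge24Q.
\]
Therefore
$b_X(T_n)\le(24Q)^{1/r}+\int_0^\infty e^{-s^r/4}\,ds\le C_rQ^{1/r}$.
\end{proof}

\section{Exclusion of covering sequences and proof of the main theorem}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Proposition~\ref{prop:upper} gives \eqref{eq:upper}. To prove
\eqref{eq:lower}, put $A:=\frac1{4e}\sqrt{n/Q}$ and suppose that
\[
\norm{X_{y_k}}_{L_{\log(k+2)}}\le AQ^{1/r}\qquad(k\ge1).
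\]
Define a random point $Y$ of $T_n$ by choosing a block uniformly and filling it
with independent symmetric signs. Then $\norm{Y}_2^2=n$. We estimate
$q_k:=\Prob(|\ip{Y}{y_k}|>n/2)$ in two ranges. Lemma~\ref{lem:coeff} applies
to every $y_k$, since $\log(k+2)>1$.

\smallskip
\emph{The range $k\le e^Q$.} We have $\E\ip{Y}{y_k}^2=\norm{y_k}_2^2/m$.
Chebyshev's inequality and Lemma~\ref{lem:coeff} give
\[
q_k\le\frac{4\norm{y_k}_2^2}{mn^2}\le\frac{12A^2Q^{2/r}}{mn^2}
\le Q^{2/r}e^{-2Q},
\]
where the last step uses $12A^2\le n^2$.

\smallskip
\emph{The range $k>e^Q$.} Here $Q/\log k<1$, so Lemma~\ref{lem:coeff} gives
\[
\norm{y_k}_\infty^2\le e^2A^2\Bigl(\frac{Q}{\log k}\Bigr)^{2/r}
\le\frac{e^2A^2Q}{\log k}=\frac{n}{16\log k}.
\]
Thus the restriction of $y_k$ to any block has squared Euclidean norm at most
$n^2/(16\log k)$. Hoeffding's inequality \eqref{eq:classical}, applied
conditionally on the block, gives $q_k\le2e^{-2\log k}=2k^{-2}$.

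\smallskip
Adding the two ranges, we find
\[
\sum_{k\ge1}q_k\le Q^{2/r}e^{-Q}+\sum_{k>e^Q}\frac2{k^2}.
\]
The right-hand side does not depend on the sequence, and it is less than $1$
for $n\ge n_0(r)$. By Lemma~\ref{lem:sep},
$T_n\not\subset\absconv\{y_k:k\ge1\}$. This proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $0\in T_n$, we have $T_n\subset T_n-T_n$. If \eqref{eq:hull} holds for
$T=T_n$ with $n\ge n_0(r)$, then Theorem~\ref{thm:explicit} gives
\[
C\cdot C_r>\frac1{4e}\sqrt{\frac nQ}=\frac1{4e}\sqrt{\frac{n^{1-r}}{\log n}}.
\]
This is false for large $n$, because $r<1$.
\end{proof}

\section{Counterexamples inside a single cube}\label{sec:cube}

The proof of the main theorem is complete. We now show that
Lemma~\ref{lem:sep} also yields \cite[Theorem~1.6]{HW} without
Vapnik--Chervonenkis theory. For this we take a random sign vector that has few
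values but the same low-order moments as $\eps$. Obtaining such a vector from
Carath\'eodory's theorem is a known technique; see Koller and Megiddo
\cite{KM}. In this section $Q$ is a free parameter, and
$p_k:=\max\{2,\log(k+2)\}$.

\begin{theorem}[Hu and Wang]\label{thm:cube}
Let $0<r<1$, $1<a<2/r-1$ and $A>0$. For all sufficiently large $Q$, with
$d=\lfloor Q^a\rfloor$ and $M=\lfloor e^Q\rfloor$, there is a set $T$,
consisting of $0$ and $M$ points of $\{-1,1\}^d$, such that
$b_X(T)\le C_r\sqrt{dQ}$ and $T\not\subset\absconv\{y_k:k\ge1\}$ whenever
\[
\sqrt{p_k}\,\norm{y_k}_2+p_k^{1/r}\norm{y_k}_\infty\le W:=A\sqrt{dQ}
\qquad(k\ge1).
\]
\end{theorem}

\begin{proof}
Let $\ell$ be the largest even integer with $(d+1)^\ell\le M$, so that
$\ell\sim Q/(a\log Q)$. The map
$\sigma\mapsto(\prod_{i\in S}\sigma_i)_{1\le|S|\le\ell}$ has average zero over
$\{-1,1\}^d$ and takes values in a space of dimension less than $(d+1)^\ell$.
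By Carath\'eodory's theorem, zero is a convex combination of at most $M$ of its
values. Hence there is a random $Y\in\{-1,1\}^d$, with at most $M$ values, such
that $\E f(Y)=\E f(\eps)$ for all polynomials $f$ of degree at most $\ell$. Let
$T$ consist of $0$ and $M$ sign vectors that include these values. This is
possible since $2^d\ge M$ for large $Q$.

Condition on the moduli $|X_i|$ and apply the subgaussian maximal inequality
\[
\E\max_{u\in U}\ip{\eps}{u}\le\sqrt{2\log|U|}\,\max_{u\in U}\norm{u}_2,
\]
valid for finite $U$ \cite[Section~2.5]{BLM}. It gives
$b_X(T)\le\sqrt{2\log(M+1)}\;\E\norm{X}_2\le C_r\sqrt{dQ}$.

The assumptions on $a$ imply $W^r=o(\ell)$ and $W=o(d)$. If $p_k>\ell$, then
$|\ip{Y}{y_k}|\le dW\ell^{-1/r}\le d/2$ for large $Q$. If $p_k\le\ell$, let $h$
be the least even integer with $h\ge p_k$. Then $h\le\min\{\ell,2p_k\}$, and
Khintchine's inequality for even moments gives
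\[
\norm{\ip{Y}{y_k}}_{L_h}=\norm{\ip{\eps}{y_k}}_{L_h}
\le\sqrt h\,\norm{y_k}_2\le\sqrt2\,W.
\]
For large $Q$, independently of $k$, Markov's inequality now yields
\[
\Prob\bigl(|\ip{Y}{y_k}|>d/2\bigr)\le(2\sqrt2\,W/d)^h\le e^{-2h}\le(k+2)^{-2}.
\]
These probabilities sum to less than $1$, and Lemma~\ref{lem:sep} applies with
$n=d$.
\end{proof}

\end{document}
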